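# Concise One-Layer Transformers Can Read Rearranged Dictionaries, but Not Sorted Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

When keys and values occupy consecutive input positions, a 1-layer transformer needs size $\Theta(N\log N)$ to perform dictionary lookup over $N$ tokens. That bound lets an adversary order the pairs. We ask what happens when the writer of the dictionary orders them, without knowing which key will be requested. Sorting does not help, and neither does any other order determined by the keys. Nevertheless, every dictionary has an order in which one fixed 1-layer transformer of size $O(\log^3N)$ answers every query. We also determine the embedding dimension required under the best order. With hard attention and size $s$, it is $\Theta(\log N/\log s)$ for all $s$ from polylogarithmic to linear in $N$.

## 1 Introduction

Hampe et al. (2026) show that the cost of dictionary lookup in a transformer depends sharply on how the input is laid out. They measure cost by *c-size*, the product of head count, embedding dimension and precision, and call a family *concise* if this product is polylogarithmic. If a key shares an input position with its value, one layer of c-size $O(\log N)$ suffices. If the value follows in the next position, one layer needs c-size $\Theta(N\log N)$.

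**Order as a Resource.** The order of the pairs has no effect on the correct answer, so whoever writes a dictionary is free to choose it. Can a good order replace the second attention layer? We allow the writer only to permute the pairs. No token may be added or changed, and the target key is revealed afterwards.

**Why Hashing Falls Short.** One attention layer cannot first locate a key and then move to the next position. It is tempting to place each pair at one of a few locations computed from its key. But the list has no spare locations, and for some key sets no pair belongs at the first one. Our construction accepts some misplaced pairs and records their contents in the order of the others.

**Our Contributions.**

- In §3 we give an arrangement under which a concise family of 1-layer transformers performs lookup with consecutive positions. It has two heads, embedding dimension $O(\log^2N)$ and $O(\log N)$ bits of precision.
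- In §4 we prove that every order determined by the keys still requires c-size $\Omega(N\log N)$. Every order determined by comparisons among keys and values requires $\Omega(N)$.
- In §5 we prove matching bounds of $\Theta(\log N/\log s)$ on the embedding dimension of hard attention transformers of c-size $s$ under the best arrangement. For concise families this is $\Theta(\log N/\log\log N)$. For softmax attention the upper bound is the same, and our lower bound is its square root.

**Related work.** The lower bound of Hampe et al. adapts a communication argument of Sanford et al. (2024). If all $N$ keys are present, sorting reduces the task to retrieval by position, which one layer can do (Bhattamishra et al., 2024; Strobl et al., 2025). Our question concerns arbitrary key sets.

Yao (1981) asked whether tables that hold only a permutation of their keys should be sorted; see He (2026) for recent work. Fiat and Naor (1993) search such tables in constantly many probes by hiding a hash function in the order. Their probes are adaptive, so one attention layer cannot carry them out. Larsen et al. (2024) give optimal non-adaptive dictionaries, but use at least $2n$ freely writable cells for $n$ pairs. We need non-adaptive access to a bare permutation.

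We use the matching argument of Larsen et al. and the device of storing a bit in the order of two neighbors (Munro, 1986). Keeping overflow in a second structure is familiar from hashing (Arbitman et al., 2010). Other borrowed techniques are credited where they appear.

## 2 Preliminaries

### 2.1 Conventions

We write $[n]=\{0,\dots,n-1\}$ and take logarithms in base 2. The vocabulary is $[N]$, with $N$ sufficiently large, and $\lambda=\lceil\log N\rceil$.

### 2.2 Arranged Dictionary Lookup

A *dictionary* is a set of $n$ pairs $(k,v)\in[N]^2$ with distinct keys, where $1\le n\le N$. An *arrangement* assigns to each dictionary an order of its pairs. The input is
$$x_0,\dots,x_{2n}\;=\;k_0,v_0,\dots,k_{n-1},v_{n-1},k^*.$$
A transformer *performs lookup under the arrangement* if it outputs the value of $k^*$ for every dictionary so ordered, of every length, and every key $k^*$ in it.

*Slot* $j$ consists of positions $2j$ and $2j+1$. *Block* $y$ consists of slots $2y$ and $2y+1$.

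### 2.3 Transformer Models

As in Hampe et al., a 1-layer transformer has word and position embeddings, one attention layer, constantly many ReLU feedforward layers, and an unembedding followed by argmax. Its $h$ heads use either softmax attention or average hard attention, which averages over the highest-scoring positions. We call the latter simply *hard*. Our constructions use a residual connection around attention.

The lower bounds need only three properties:

- Position $i$ enters attention as a vector $\mathbf e(i,x_i)\in\mathbb R^d$, which determines its value vectors.
- Attention scores are bilinear in these vectors.
- The output token is a function of $\mathbf e(2n,k^*)$ and the head outputs at position $2n$.

### 2.4 Precision and Size

We state the precision assumption in the form used in the proof of Sanford et al. (2024). A transformer has *precision $p$* if the coordinates of its value vectors are at most $2^p$ in absolute value, and its answers on valid inputs survive any perturbation of the head outputs by at most $2^{-p}$ per coordinate. We assume $p\ge\log N$ throughout. In our constructions the weights also have at most $p$ bits.

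The c-size is $hdp$. As in Hampe et al., it does not count feedforward parameters.

## 3 Chosen Order: A Concise Family of 1-Layer Transformers

We begin with three tools. The first two are routine and are proved in Appendix A.

**Lemma 3.1.** *Let $F$ be an integer-valued function of constantly many fractions, where all numerators, denominators and function values are at most $U\ge2$ in absolute value. One feedforward layer with $U^{O(1)}$ units and $O(\log U)$-bit weights computes $F$. It does so even if the arguments are perturbed by $U^{-C}$, for a suitable constant $C$.*

By placing such networks side by side, one layer also computes sums of such functions.

**Gathers.** A *gather with $r$ channels* gives each position $i$ with token $x$ an *address* $a(i,x)\in\mathbb Z_{\ge0}$ and a *payload* $\mathbf u(i,x)\in\mathbb Z^D$. It also specifies a *request* $G(n,k^*)$, a set of addresses that are distinct modulo $r$. Its *result* is the sum of the payloads of the positions whose addresses are requested.

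**Lemma 3.2.** *Suppose that $N$, $r$, $D$, all addresses and all payload entries are at most $U$ in absolute value. One hard or softmax head, between two feedforward layers, delivers the result of the gather at the last position. It uses $O(r+D)$ coordinates, precision $O(\log U)$ and $U^{O(1)}$ parameters.*

**Matching Keys to Addresses.** The next lemma adapts Lemma 2 of Larsen et al. (2024) to channels and to nearly full tables.

**Lemma 3.3.** *Let $M\ge1$ and $0<\beta<1$, and let the integer $r$ satisfy $\beta^{r/2-1}\le1/(6N)$. There are sets $\Gamma(k)\subseteq[M]$ for $k\in[N]$, each with elements distinct modulo $r$, such that any set of at most $\beta M$ keys can be given distinct addresses $\mu(k)\in\Gamma(k)$.*

*Proof.* If $M\le r$, take $\Gamma(k)=[M]$. Otherwise, form each $\Gamma(k)$ by choosing an independent uniform element from each residue class of $[M]$. Class $c$ has size $m_c\le2M/r$.

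Let $Y\subseteq[M]$ have $y$ elements, $y_c$ of them in class $c$. The weighted AM–GM inequality gives
$$\Pr[\Gamma(k)\subseteq Y]=\prod_c\frac{y_c}{m_c}\le\prod_c\Big(\frac{y_c}{m_c}\Big)^{rm_c/(2M)}\le\Big(\frac yM\Big)^{r/2}.$$
If the conclusion fails, Hall's theorem gives $y\le\beta M$ keys whose sets all lie in one set of size $y$. This has probability at most
$$\sum_{1\le y\le\beta M}N^y\Big(\frac{eM}y\Big)^y\Big(\frac yM\Big)^{ry/2}\le\sum_{y\ge1}(e/6)^y<1.\qquad\square$$

**Theorem 3.4.** *There are an arrangement and a 1-layer transformer that performs lookup under it. The transformer has two heads, either hard or softmax, embedding dimension $O(\log^2N)$, precision $O(\log N)$ and $N^{O(1)}$ parameters. Its c-size is $O(\log^3N)$.*

*Proof.* Set
$$\varepsilon=\frac1{32\lambda},\qquad r_1=64\lambda(\lambda+2)+2,\qquad r_2=2\lambda+8.$$
First suppose $n\ge r_1$. Let $M_1=\lfloor n/2\rfloor$ and $M_2=\lfloor n/(4\lambda)\rfloor$. Since $n\ge56\lambda$,
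$$2\varepsilon n+3\le\frac n{8\lambda}-\frac12\le\frac{M_2}2.\tag{1}$$
Lemma 3.3 gives sets $\Gamma_1(k)$ for $(M,\beta,r)=(M_1,1-\varepsilon,r_1)$, and sets $\Gamma_2(k)$ for $(M_2,1/2,r_2)$.

*Placing the pairs.* Choose two disjoint sets of $\lfloor(1-\varepsilon)M_1\rfloor$ pairs. Match each set to distinct blocks using $\Gamma_1$. Put the first set in the first slots of their blocks, and the second set in the second slots. Call the remaining pairs *strays*, and use them to fill the vacant slots. There are at most $\varepsilon n+3$ strays.

*Recording the strays.* The *bit* of a complete block is 1 if its first key exceeds its second, and 0 otherwise. Keys are distinct, so we can set every bit as we wish without moving any pair out of its block.

For $y\in[M_2]$, let *record* $y$ consist of the bits of blocks $2\lambda y,\dots,2\lambda(y+1)-1$. A record can hold one pair in binary. By (1), we can match the strays to distinct records using $\Gamma_2$. Write each stray into its record, and write an arbitrary pair of the dictionary into every other record.

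Every slot and every record now holds a true pair. The pair with key $k$ appears in a block of $\Gamma_1(k)$ or in a record of $\Gamma_2(k)$.

*Attention.* In the first gather, position $i$ has address $\lfloor i/4\rfloor$. Its payload has $x_i$ in coordinate $i\bmod4r_1$ and zeros elsewhere. The request is $\Gamma_1(k^*)$.

In the second gather, position $i$ has address $\lfloor i/(8\lambda)\rfloor$ and puts $x_i$ in coordinate $i\bmod8\lambda r_2$. The request is $\Gamma_2(k^*)$.

Requested addresses are distinct modulo $r_1$ and $r_2$ respectively, so no two requested positions share a coordinate. By Lemma 3.2, two heads copy all their tokens to the last position, using $O(\lambda^2)$ coordinates.

If $n<r_1$, use any order, let the first gather request every block, and request no records.

*Output.* The coordinates holding requested slots and records are determined by $n$ and $k^*$. We apply Lemma 3.1 in three layers. The first computes the key and value of each requested record, as weighted sums of comparisons between two tokens. The second counts the requested slots and records with key $k^*$, and also sums their values. The count is positive, and the quotient is the answer $v$. The third layer outputs $(2v,-1)$.

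The unembedding row of token $u$ is $(u,u^2)$. Its score $2uv-u^2$ is uniquely maximized at $u=v$. $\square$

Given the sets $\Gamma_1$ and $\Gamma_2$, the writer needs only three bipartite matchings. The transformer has a feedforward layer before attention, which the model permits. It can be removed at polylogarithmic cost.

**Corollary 3.5.** *Under a suitable arrangement, lookup is performed by a concise family of 1-layer softmax transformers that apply attention directly to the sum of the word and position embeddings.*

*Proof.* Choose $O(\lambda^2)$ reference lengths $n'\ge r_1$ so that the intervals $[n',(1+\varepsilon)n']$ cover all lengths from $r_1$ to $N$. Arrange each such dictionary using the blocks, records and sets of its reference length. There are at most $2\varepsilon n'+3$ strays, which (1) allows.

Give each reference length its own two heads, and add one head for lengths below $r_1$. Each request now depends only on the token $k^*$, and each address only on the position. The embeddings can therefore supply the query and key vectors of Appendix A.

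To carry tokens, we use the device in Theorem 5.2 of Hampe et al. Add $\ln(x_i+1)$ to the score of position $i$, and let its value vector be the unit vector of its payload coordinate. Position 0 is always selected and gets its own coordinate. Up to an arbitrarily small inverse-polynomial error, each selected position contributes $(x_i+1)/Z$, for an integer $Z\le N(2N+1)$ common to the head. One more head copies $x_0$, which reveals $Z$. Lemma 3.1 then recovers the tokens, and we finish as before. $\square$

The transformer of Theorem 3.4 reads $O(\log^2N)$ slots. This is nearly optimal for any method that selects them in advance.

**Theorem 3.6.** *Suppose that under some arrangement the answer is determined by $k^*$, the entire key sequence, and the values in at most $t$ slots that depend only on $n$ and $k^*$. Then $t=\Omega(\log^2N/\log\log N)$.*

*Proof.* We use cell sampling, as do Larsen et al. We may assume $t\le\log^2N$. Let $m=\lfloor\frac12\log N\rfloor$ and $n=2t+m$.

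A random set of $m$ slots avoids $t$ given slots with probability at least $2^{-m}$. Hence some set of $m$ slots is unread by at least $\sqrt N\ge n$ keys. Fix $n$ of these keys. Each dictionary on them is determined by its key order and the values in the other slots. Thus $N^n\le n!\,N^{n-m}$, so $n\log n\ge m\log N$, and the bound follows. $\square$

## 4 Sorted Order: Lower Bounds

An arrangement is *key-determined* if the order of the keys depends only on the key set. This includes sorting by key and placement by hashing the keys. It is *comparison-based* if the permutation it applies to the key-sorted list depends only on the outcomes of comparisons among the $2n$ tokens. This includes sorting by value.

**Theorem 4.1.** *Suppose a 1-layer transformer of c-size $s$ performs lookup under an arrangement. If the arrangement is key-determined, then $s\ge(N\log N)/88$. If it is comparison-based, then $s\ge\lfloor N/4\rfloor/22$.*

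So key-determined orders save at most a constant factor over adversarial ones.

**Summarizing the Values.** The proof uses a lemma that we state for sets of target keys, as §5 will require. Fix $n$ and $B\subseteq[N]$, and let $X=[n]\times B$ and $P=4p+3$. For a given head and $x=(j,v)\in X$, let $\sigma(k,x)$ be the score that target $k$ gives to token $v$ at position $2j+1$.

Call two keys *alike* if, for every head and all $x,x'\in X$, they give the same signs in $\{-,0,+\}$ to
$$\sigma(k,x)-\sigma(k,x')\qquad\text{and}\qquad\sigma(k,x)-\sigma(k,x')-P.\tag{2}$$
We write $(K,V,k)$ for the input with key sequence $K$, value sequence $V$ and target $k$.

**Lemma 4.2.** *Let a 1-layer transformer have c-size at most $s$, and let $S$ be a set of pairwise alike keys. Set $R=1$ if $|S|=1$ or attention is hard, and $R=(56s)^d$ otherwise. There is a map $\Phi$ on $B^n$, with at most $2^{22Rs}$ values, that has the following property. If $\Phi(V)=\Phi(V')$ and $k\in S$, then any two valid inputs $(K,V,k)$ and $(K,V',k)$ receive the same output.*

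The case $|S|=1$ is essentially the protocol of Sanford et al. (2024). Appendix B proves the lemma.

*Proof of Theorem 4.1.* Let $\Phi_k$ be the map for $S=\{k\}$ and $B=[N]$.

For a key-determined arrangement, take $n=\lfloor N/2\rfloor$. Let $J_k$ be the set of slots that $k$ occupies for at least one key set of size $n$. Each key order that occurs is valid with every value sequence. Therefore $\Phi_k(V)$ determines $v_j$ for all $j\in J_k$, and $|J_k|\log N\le22s$.

We now count as for sparse crossbars (Nakamura and Masson, 1982). Every slot lies in $J_k$ for at least $N-n+1$ keys, since otherwise some set of $n$ keys could not fill it. Hence some $k$ has $|J_k|\ge n(N-n+1)/N\ge N/4$.

For a comparison-based arrangement, take $n=\lfloor N/4\rfloor$. For $i\in[n]$ and an $n$-element set $A\subseteq\{2n,\dots,4n-1\}$, pair the keys $n-1-i,\dots,2n-2-i$ with $A$ in increasing order. All these dictionaries have the same comparison outcomes. So their value sequence $V$ depends only on $A$, and their key sequence only on $i$.

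The answer for target $n-1$ is the element of $A$ of rank $i$. Thus $\Phi_{n-1}(V)$ determines $A$, and $2^{22s}\ge\binom{2n}n\ge2^n$. $\square$

## 5 Chosen Order: Bounds on the Embedding Dimension

In the same position case, Hampe et al. need only four dimensions. No arrangement allows a concise family of constant dimension for consecutive positions.

### 5.1 A Lower Bound for Every Arrangement

**Theorem 5.1.** *Suppose a 1-layer transformer of c-size $s$ and embedding dimension $d$ performs lookup under some arrangement. Then*
$$d>\frac{\log N}{7\log(23s)}\quad\text{for hard attention},\qquad d>\sqrt{\frac{\log N}{14\log(56s)}}\quad\text{for softmax attention}.$$

Like Yao (1981), we find keys that the search procedure treats in the same way. A count of sign patterns takes the place of his use of Ramsey's theorem.

*Proof.* Let $R=1$ for hard attention and $R=(56s)^d$ for softmax. Put $n=23Rs$, and suppose that $N\ge n^{7d}$. Take $B=[2n]$.

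The expressions (2) are $H=8hn^4$ affine functions of $\mathbf e(2n,k)\in\mathbb R^d$. By the standard count of faces of a hyperplane arrangement, the number of their sign patterns is at most
$$\sum_{i\le d}2^i\binom Hi\le(2H+1)^d\le n^{6d}.$$
So there is a set $S$ of $n$ pairwise alike keys.

There are $(2n)^n\ge2^nn!>2^{22Rs}n!$ dictionaries with key set $S$ and values in $B$. Two of them therefore have the same key order and the same value of $\Phi$. By Lemma 4.2 they receive the same answer for every key, a contradiction.

Hence $N<(23Rs)^{7d}$. Both bounds follow, the second because $23s(56s)^d\le(56s)^{2d}$. $\square$

### 5.2 A Matching Upper Bound for Hard Attention

**Theorem 5.2.** *For $\log^{14}N\le s\le N$, there are an arrangement and a 1-layer transformer of c-size at most $s$ that performs lookup under it. The transformer has four heads, either hard or softmax, and embedding dimension $O(\log N/\log s)$.*

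With so few channels, the requests of all keys in a dictionary may fall in a small part of the address range. If addresses were tied to locations, most locations would then be useless. We instead let the address of a value token depend on both its block and the value itself. The writer first chooses an address for each key, and then finds a block in which the key's value takes that address. Appendix C gives the proof.

This construction packs many tokens into each coordinate, and its feedforward layers may be exponentially large in the precision.

**Corollary 5.3.** *Over all arrangements, the least embedding dimension of a concise family of 1-layer hard attention transformers for lookup is $\Theta(\log N/\log\log N)$.*

## 6 Conclusion

Reordering the pairs lowers the c-size of 1-layer lookup with consecutive positions from $\Theta(N\log N)$ to $O(\log^3N)$. The order must depend on the values, and on more than how the tokens compare. For hard attention, the tradeoff between dimension and c-size is determined up to a constant factor in the dimension.

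Two gaps remain. For softmax attention, our dimension bounds are quadratically apart. For hard attention with $p\ge\log N$, the least c-size lies between $\Omega(\log^2N/\log\log N)$ and $O(\log^3N)$. Our results concern worst-case expressivity and use randomly chosen tables. They do not show that training would find such a transformer.

## Appendix A: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Distinct admissible fractions differ by at least $U^{-2}$ and at most $2U$. The linear form $\sum_i(8U^3)^iy_i$ therefore maps distinct argument tuples to points at least $U^{-2}$ apart. There are $U^{O(1)}$ such points.

Take a staircase function with the prescribed value near each point, and with a ramp inside the middle third of each gap. Choose each ramp to have dyadic endpoints and a width that is a power of two of order $U^{-2}$. Each ramp is a multiple of the difference of two ReLU units, with $O(\log U)$-bit weights. A perturbation of size $U^{-C}$ keeps the linear form on the same step. $\square$

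*Proof of Lemma 3.2.* The embeddings supply $i$ and $x_i$. From these, the first feedforward layer computes the vectors below by Lemma 3.1. We use the standard quadratic score for index lookup (see Yang et al., 2025), with one triple of coordinates per channel.

A position $i>0$ with address $a$ has key vector $(1,a,a^2)$ in triple $a\bmod r$, and zeros elsewhere. In triple $c$, the query is $(-a_c^2,2a_c,-1)$. Here $a_c$ is the requested address congruent to $c$, or $-1$ if there is none. The dot product is $-(a-a_c)^2$ for $c=a\bmod r$. It is 0 for requested addresses and at most $-1$ otherwise.

Position 0 has key vector zero, so it is always selected. Its value vector is $(\mathbf0,1,x_0)$. Every other position has value vector $(\mathbf u(i,x_i),0,0)$.

If $m$ positions are selected, hard attention returns $(\mathbf y,1,x_0)/m$, where $\mathbf y$ is the result with position 0 omitted. Each coordinate of the full result is thus a function of three output coordinates, $n$ and $k^*$. Lemma 3.1 computes it and tolerates errors of $U^{-O(1)}$, so precision $O(\log U)$ suffices.

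For softmax, scale the query so that every nonzero score is at most $-C'\log U$. For a large constant $C'$, the output is within the tolerated error of the hard attention output. $\square$

## Appendix B: Proof of Lemma 4.2

We build a summary for one head. The map $\Phi$ lists the summaries of all heads.

Let $\mathbf u(x)$ be the value vector of $x\in X$, extended by a last coordinate equal to 1. Given $V$, let $x^*$ be the first highest-scoring element among the pairs $(j,v_j)$. Since the keys in $S$ are alike, neither $x^*$ nor the set
$$X^*=\{x\in X:\sigma(k,x)\le\sigma(k,x^*)\}$$
depends on $k\in S$.

For $k\in S$ and $x\in X^*$, put $\Delta(k,x)=\sigma(k,x)-\sigma(k,x^*)$. Define $W(k,x)=e^{\Delta(k,x)}$ for softmax attention, and $W(k,x)=\mathbf1[\Delta(k,x)=0]$ for hard attention.

**Low rank.** We claim that $W$ is entrywise within $e^{-P}$ of a matrix $\widetilde W$ of rank at most $R$ that depends only on the head and $x^*$. If $|S|=1$ or attention is hard, all rows of $W$ are equal, and we take $\widetilde W=W$.

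For softmax we use polynomial approximation, as in Alman and Song (2023). By (2), each column has either $\Delta<-P$ throughout or $\Delta\in[-P,0]$ throughout. Replace columns of the first kind by zero. In the others, replace the exponential by its first $8P$ Taylor terms. The error is at most
$$P^{8P}/(8P)!\le(e/8)^{8P}\le e^{-P}.$$
Each column is now a polynomial of degree less than $8P$ in $\mathbf e(2n,k)$. The rank is therefore at most $(8P)^d\le(56s)^d$.

**The summary.** Let $\delta=2^{-2p-3}$. For each of the $d+1$ coordinates $c$, define $Y_c\in\mathbb R^S$ by
$$Y_c(k)=\sum_{j\in[n]}W\big(k,(j,v_j)\big)\,\mathbf u_c(j,v_j).$$
Define $\widetilde Y_c$ in the same way from $\widetilde W$. Since $n\le2^p$,
$$\|Y_c-\widetilde Y_c\|_\infty\le2^{2p}e^{-P}\le\delta,\qquad\|\widetilde Y_c\|_\infty\le2^{2p+1}.$$

The vector $\widetilde Y_c$ lies in the column space of $\widetilde W$. By the volume bound, the sup-norm ball of radius $2^{2p+1}$ in that space has a $\delta$-net of size at most $(1+2^{4p+5})^R\le2^{10pR}$. Fix such a net for each $x^*$.

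The summary consists of $x^*$ and a nearest net point to each $\widetilde Y_c$. It has at most $N^2\,2^{10pR(d+1)}\le2^{22Rdp}$ values. So $\Phi$ has at most $2^{22Rs}$ values.

**Equal summaries.** Suppose $V$ and $V'$ have the same summary, so that $\|Y_c-Y'_c\|_\infty\le4\delta$ for all $c$. Fix $K$ and $k\in S$. If attention is hard and some even position outscores $x^*$, the two head outputs are identical.

Otherwise, let $Z,Z'\ge1$ be the entries at $k$ for the appended coordinate. Coordinate $c$ of the two outputs has the form
$$o=\frac{Y_c(k)+A_c}{Z+A},\qquad o'=\frac{Y'_c(k)+A_c}{Z'+A},$$
where $A_c$ and $A\ge0$ are the common contributions of the even positions. Since $|o'|\le2^p$,
$$|o-o'|=\frac{|Y_c(k)-Y'_c(k)+o'(Z'-Z)|}{Z+A}\le4\delta(1+2^p)\le2^{-p}.$$
By the precision assumption, the output tokens agree. $\square$

## Appendix C: Proof of Theorem 5.2

We first choose the function that gives addresses to value tokens. It must serve all lengths at once, because a value token does not know $n$.

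**Lemma C.1.** *There is a function $z:[N]^2\to[N]$ with the following property. Let $1\le M\le N$, and let $J\subseteq[N]$ and $E\subseteq[N]\times[M]$ each have at least $8\lambda^2M$ elements. Then $z(y,v)=a$ for some $y\in J$ and $(v,a)\in E$.*

*Proof.* Choose the values of $z$ independently, taking $a$ with probability proportional to $1/(a+1)$. The normalizing sum is at most $2\lambda$, so each $a<M$ has probability at least $1/(2\lambda M)$.

Let $m=8\lambda^2M$, and fix $J$ and $E$ of size $m$. For fixed $(y,v)$, the events $z(y,v)=a$ are disjoint. The conclusion therefore fails with probability at most $\exp(-m^2/(2\lambda M))=e^{-4\lambda m}$. There are at most $N^{3m}$ choices of $J$ and $E$. The total failure probability is at most $\sum_{M\ge1}e^{-8\lambda^3M}<1$. $\square$

Let $Q\ge8\lambda$ be an integer, and set
$$b=Q^5,\qquad r=2+2\Big\lceil\frac{\log(6N)}{\log Q}\Big\rceil\le Q.$$
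Then Lemma 3.3 applies with $\beta=1/Q$. Dictionaries with $n\le Q^7$ may be listed in any order. For $n>Q^7$, let $w=2\lfloor n/b\rfloor$ and $M=Qw$. We have $w\ge n/b$ and $M\le2n/Q^4$. The arrangement has four steps.

**Step 1: Frequent values.** While some value occurs in at least $w$ unplaced pairs, put $w$ of them in the next $w$ slots. This creates $g\le b$ *runs* at the start of the list. Each run is a union of blocks, since $w$ is even.

**Step 2: Addresses.** Sort the remaining pairs by value and cut them into groups of size $w$, the last possibly smaller. There are at most $b$ groups, and each value meets at most two of them.

Take sets $\Gamma_1(k)\subseteq[M]$ from Lemma 3.3. Within each group, choose distinct addresses $\mu(k)\in\Gamma_1(k)$. Each address is then assigned to at most $b$ keys, and each combination $(v,\mu(k))$ occurs at most twice.

**Step 3: Placement.** As long as possible, put an unplaced pair $(k,v)$ in a vacant slot $j$ with $z(\lfloor j/2\rfloor,v)=\mu(k)$.

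Suppose $m$ pairs remain. The vacant slots give at least $m/2$ distinct block indices, and the remaining pairs give at least $m/2$ distinct combinations $(v,\mu(k))$. By Lemma C.1, $m<16\lambda^2M$. Call these pairs strays and put them in the vacant slots.

An address $a$ is *crowded* if $z(\lfloor j/2\rfloor,v_j)=a$ for more than $b$ slots $j$ holding strays. At most $m/b$ addresses are crowded, so at most $m$ keys have a crowded address $\mu(k)$. Call their pairs, together with the strays, *exceptional*. The number of exceptional pairs is at most
$$2m\le32\lambda^2M\le64\lambda^2n/Q^4\le n/Q^2.$$

**Step 4: Bits.** Use the bits of the first $Q^6\ge(b+1)\lambda$ blocks as a *header*, which holds $g$ and the value of each run. The remaining complete blocks provide
$$M_2=\Big\lfloor\frac{\lfloor n/2\rfloor-Q^6}{2\lambda}\Big\rfloor\ge\frac n{8\lambda}\ge\frac nQ$$
records.

Take sets $\Gamma_2(k)\subseteq[M_2]$ from Lemma 3.3. Since $M_2/Q\ge n/Q^2$, the exceptional pairs can be matched to distinct records and written there. Fill the other records with true pairs. The swaps within blocks preserve the runs and the address of every value token.

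**Attention.** We use four gathers. Unspecified addresses and payloads are zero.

1. The first has one channel and copies the tokens in the first $2Q^7$ positions, each to its own coordinate.
2. The second has $r$ channels and copies the records in $\Gamma_2(k^*)$. It is the gather of Theorem 3.4, shifted past the header.
3. The third has one channel. Position $2j$ has address $x_{2j}$ and payload $j$, and the request is $\{k^*\}$. The result is $j^*+n$, where $j^*$ is the slot of $k^*$.
4. The fourth has $r$ channels and requests $\Gamma_1(k^*)$. Token $v$ at position $2j+1$ has address $a=z(\lfloor j/2\rfloor,v)$. With $\xi=Nj+v$, its payload is $(1,\xi,\dots,\xi^{2b})$, placed in coordinates reserved for channel $a\bmod r$.

**The results determine the answer.** If $n\le Q^7$, the first gather contains the whole dictionary, and the other requests can be empty. Suppose $n>Q^7$. If a requested record has key $k^*$, it gives the answer. If $j^*<gw$, the header gives the answer.

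In the remaining case, the target pair is neither exceptional nor in a run. Its value token therefore has the address $\mu(k^*)$, which is requested and not crowded.

The header gives the value in every run slot, so the contribution of those slots can be subtracted from the fourth result. The first coordinate of each channel then counts its remaining tokens. Whenever this count is at most $2b$, Newton's identities recover their numbers $\xi$, and hence their slots and values.

The channel of $\mu(k^*)$ has at most $b$ tokens placed by the rule of Step 3, and at most $b$ strays. It is therefore recovered, and it contains the value in slot $j^*$.

**Size.** All payloads are nonnegative. The fourth result has $r(2b+1)$ coordinates of $O(b\lambda)$ bits each, so it has $O(Q^{12})$ bits. The same bound holds for the other three.

Pack each payload into one integer, using a base larger than any coordinate of the result. There are no carries, so the packed sum determines the result. Lemma 3.2 now applies with $D=1$ and $\log U=O(Q^{12})$.

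The answer $v$ is a function of six integers: $n$, $k^*$ and the four packed results. Lemma 3.1 computes $(2v,-1)$, and we unembed as in Theorem 3.4. Thus $d=O(r)$ and $p=O(Q^{12})$, and the c-size is at most $CQ^{13}$ for an absolute constant $C$.

Finally, take $Q=\lfloor(s/C)^{1/13}\rfloor$. For $\log^{14}N\le s\le N$ and large $N$, we have $Q\ge8\lambda$ and $r=O(\log N/\log s)$. $\square$
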